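# Parallel Oracle Complexity of Convex Minimization over Arbitrary Compact Sets by Asynchronous Level Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Asynchronous level decomposition converges when the first-stage set is compact and nonconvex, but the known analysis does not say how many oracle calls are needed or whether more workers help. We address both questions for every compact $X\subset\mathbb R^n$ of diameter $D$. The objective is a sum of $w$ convex functions whose aggregated subgradients on $X$ have norm at most $L$. We count oracle calls, not the computations of the master. We introduce an index $\kappa=\kappa(X,r)$ that equals $1$ for convex sets and is at most $2^{n_1}$ for convex sets with $n_1$ integrality constraints. For $0<\rho\le D$, a deterministic asynchronous level method certifies the gap $L(r+\rho)$ in $O((D/\rho)^2\log 2\kappa)$ rounds of $\kappa$ feasible points each. This holds in every dimension and under arbitrary delays, provided one worker keeps responding. Conversely, on every $X$ and for $r>0$ and $0<\theta<1$, any method that certifies the gap $(1-\theta)Lr$ needs $\theta w\kappa/2$ calls in the worst case. At high accuracy, $O(n^2\log(2D/\rho))$ rounds suffice, each with no more points than any certifying method needs in total, in the worst case, for a gap below $Lr$. If the oracle's replies are reproducible, a randomized variant minimizes a convex function exactly over $\{0,\dots,R-1\}^n$ with $O(2^nn\log R+n^2\log^2R)$ evaluations in $O(n^2\log^2R)$ rounds, both in expectation. The exponential term is that of the sequential centerpoint method.

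**Keywords:** stochastic programming; mixed-integer convex optimization; asynchronous computing; level decomposition; oracle complexity; parallel speed-up

## 1. Introduction

Benders decomposition reduces a two-stage program with continuous recourse to the minimization of a sum of convex functions over the first-stage set $X$. Each function is available through an oracle that solves second-stage problems. In unit commitment and many other applications, $X$ is nonconvex and the oracles run on machines of unequal speed.

For convex $X$, the level method certifies a gap $\varepsilon$ after $O((LD/\varepsilon)^2)$ iterations in any dimension [2]. It was extended to mixed-integer sets in Reference [3] and to asynchronous oracles in Reference [4]. Colonetti, Finardi and de Oliveira [1] combine the two extensions, prove convergence for every compact $X$, and report large savings from asynchrony and dynamic task allocation. They also identify the obstacle to a stronger analysis: projections onto nonconvex level sets need not satisfy the Pythagorean inequality behind the convex theory. Their proof uses instead that a compact set contains only finitely many well-separated points. The bound obtainable in this way is exponential in the dimension and does not improve with the number of workers.

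The sequential cost of nonconvexity has been studied through Helly numbers. The centerpoint method of Basu and Oertel [5] needs $O(2^nn\log R)$ evaluations on the integer box $\{0,\dots,R-1\}^n$, and the factor $2^n$ is unavoidable [5,6]. Recent work concerns the precise depth of mixed-integer centerpoints [7,8]. The result closest in form to ours comes from learning theory. Hanneke, Livni and Moran [9] bound the number of equivalence queries by the product of a Littlestone dimension, a Helly-type number and its logarithm. The methods of References [5,9] choose each query after seeing the previous reply.

It is not clear beforehand that this work can be shared. In high-dimensional nonsmooth convex optimization, extra workers give essentially no speed-up [10,11]. With binary variables, one can give each assignment to a different worker. With $n$ general integer variables, the same idea costs $R^n$ instead of $2^n$, and an arbitrary compact set offers nothing to enumerate.

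We show that the part of the oracle cost due to nonconvexity can be shared on every compact set. Assume bounded subgradients, count only oracle calls, and write $\eta=\varepsilon/(LD)\le1$.

- **Few rounds suffice on every set.** Suppose that some method always certifies the gap $\varepsilon$ on $X$ within $N$ evaluations. Then, for each fixed $\theta\in(0,1]$, the gap $(1+\theta)\varepsilon$ can be certified in $O(\min\{\eta^{-2}\log 2N,\ n^2\log(2/\eta)\})$ rounds of at most $N$ evaluations (Corollary 2).
- **One index controls the dimension-free complexity.** The classical level bound extends to every $X$, with $\kappa$ points per round and a factor $\log2\kappa$ in the number of rounds (Theorem 1). The same index gives a lower bound on every $X$, at a slightly smaller tolerance (Theorem 5). For one component, some sets make the upper bound tight up to the logarithm for deterministic methods (Proposition 2).
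- **The centerpoint bound parallelizes.** With randomization and reproducible replies, polynomially many rounds suffice in expectation, at the price of a constant factor and an additive polynomial term in the number of evaluations (Theorem 3 and Corollary 1).

The main idea is to replace the stability center by a probability measure on the level set. We split this measure into pieces whose barycenters are nearly feasible and evaluate one point per piece. Because the pieces use disjoint mass, their cuts make progress independently. We choose the measure to maximize a weighted sum of mutual informations of Gaussian channels, which restores a Pythagorean inequality without convexity of $X$.

Several ingredients are known. The barycenters of submeasures form the zonoid regions of Reference [12]. Inequality (6) below is a weighted form of the optimality condition for channel capacity [13], and sums of entropies over scales appear in online algorithms [14]. The greedy packing in Lemma 1(c) is the usual passage from centerpoints to Tverberg partitions [15]. Balanced replication of tasks comes from fault-tolerant computing [16], and several iterates are also kept in progress in Reference [17].

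Section 2 describes the method and analyzes its rounds and its task allocation. Section 3 treats mixed-integer sets. Section 4 proves the lower bounds and draws the consequences for speed-up. Section 5 states the limitations.

## 2. Materials and Methods

We consider

$$f_*:=\min_{x\in X}f(x),\qquad f(x):=c^Tx+f^1(x)+\dots+f^w(x),\tag{1}$$

where $X\subset\mathbb R^n$ is compact with diameter $D>0$ and each $f^j$ is convex. Norms are Euclidean. A *call* $(j,y)$ returns $f^j(y)$ and some $g^j\in\partial f^j(y)$. The point $y$ is *complete* once all $w$ components have been returned. We then know $f(y)$ and the aggregated subgradient $g=c+\sum_jg^j$.

The master knows $X$, $c$ and a bound $L>0$ on $\|g\|$. There are $p$ workers, each able to evaluate any component. As in References [5,6], the master's computations are free.

Measures on $X$ are nonnegative and finitely supported. We write $|\nu|$ for the mass of $\nu$ and $\operatorname{bar}\nu=|\nu|^{-1}\int x\,d\nu$ for its barycenter. For $r\ge0$, let

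$$\operatorname{depth}_r(y,\nu):=\min_{\|a\|\le1}\nu\{x:\langle a,x-y\rangle\ge-r\}.$$

**Definition 1.** *The barycenter index $\kappa(X,r)$ is the least positive integer $M$ such that every probability measure $\mu$ on $X$ admits $\nu\le\mu$ with $|\nu|=1/M$ and $\operatorname{dist}(\operatorname{bar}\nu,X)\le r$.*

*The depth index $\tau(X,r)$ is the least positive integer $M$ such that every probability measure $\mu$ on $X$ admits $y\in X$ with $\operatorname{depth}_r(y,\mu)\ge1/M$.*

An index is infinite if no such integer exists. Both indices are nonincreasing in $r$, and $\tau(X,0)$ is essentially the reciprocal of the worst-case centerpoint depth of Reference [5].

### 2.1. Asynchronous Level Decomposition with a Stability Measure

We first show how a measure produces many points to evaluate at once.

**Lemma 1.** *Let $\mu$ be a probability measure on $X$.*

*(a) If $\operatorname{depth}_r(y,\mu)\ge\alpha>0$, then some $\nu\le\mu$ of mass $\alpha$ satisfies $\|\operatorname{bar}\nu-y\|\le r$. Moreover, $\kappa(X,r)\le\tau(X,r)$, and both are finite when $r>0$.*

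*(b) If $M=\kappa(X,r)<\infty$, there are points $y_1,\dots,y_M\in X$ and measures $\nu_1,\dots,\nu_M$ such that*

$$\sum_i\nu_i\le\mu,\qquad|\nu_i|=\frac1{2M},\tag{2}$$

*and $\|\operatorname{bar}\nu_i-y_i\|\le r$ for all $i$.*

*(c) If $M=\tau(X,r)<\infty$, there are points $y_1,\dots,y_M\in X$ and measures satisfying (2) such that $\operatorname{depth}_r(y_i,\nu_i)\ge|\nu_i|/(n+1)$ for all $i$.*

**Proof of Lemma 1.** (a) The set

$$Z_\alpha(\mu):=\{\operatorname{bar}\nu:\nu\le\mu,\ |\nu|=\alpha\}$$

is nonempty, compact and convex. If its distance from $y$ exceeded $r$, some unit vector $a$ would satisfy $\langle a,z-y\rangle<-r$ on all of it. However, the depth assumption provides $\nu\le\mu$ of mass $\alpha$ supported in $\{x:\langle a,x-y\rangle\ge-r\}$, and its barycenter lies in that halfspace. This contradiction proves the first claim, and $\kappa\le\tau$ follows.

For $r>0$, cover $X$ by finitely many balls of radius $r$ centered in $X$, say $N$ of them. The center of a heaviest ball has depth at least $1/N$, so $\tau\le N$.

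(b) Construct the pieces one at a time. Before each step, the unused part of $\mu$ has mass at least $1/2$. Applying Definition 1 to its normalization gives a piece of mass at least $1/(2M)$ whose barycenter is within $r$ of some $y_i\in X$. Scale this piece down to mass $1/(2M)$.

(c) Again let $\mu'$ be the unused part, so that $|\mu'|\ge1/2$. Choose $y_i\in X$ with $\operatorname{depth}_r(y_i,\mu')\ge1/(2M)$, and let $B$ be the closed ball of radius $r$ about $y_i$.

Start with $\nu=0$. While the convex hull of the support of $\mu'-\nu$ meets $B$, use Carathéodory's theorem to select at most $n+1$ support points whose hull meets $B$. Add to $\nu$ the same mass at each selected point, as much as $\nu\le\mu'$ allows. Each step exhausts a support point, so the process ends.

Every halfspace $\{\langle a,x-y_i\rangle\ge-r\}$ with $\|a\|\le1$ contains $B$, and therefore contains a point of each selected group. Hence $\operatorname{depth}_r(y_i,\nu)\ge|\nu|/(n+1)$. By strict separation, one such halfspace misses the final support of $\mu'-\nu$, so $|\nu|\ge1/(2M)$. Scale $\nu$ down to obtain $\nu_i$. □

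Fix $r,\rho\ge0$ and a finite set $X_0\subset X$ that has a point within $\rho/2$ of every point of $X$. For $\rho>0$, a volume argument gives such a set with

$$|X_0|\le(1+4D/\rho)^n.\tag{3}$$

If $X$ is finite, we may take $\rho=0$ and $X_0=X$. Put $q:=\max\{1,\lceil\log_2|X_0|\rceil\}$.

The next lemma provides a random point that is likely to remain deep after unknown pending cuts have removed some mass.

**Lemma 2.** *Let $\tau=\tau(X,r)<\infty$ and let $\mu$ be a probability measure on $X_0$. There is a distribution $\pi$ on $X_0$ with the following property. For every $G\subset X_0$ with $\mu(G)\ge1-1/(2q)$, a point $y\sim\pi$ satisfies*

$$\operatorname{depth}_{r+\rho/2}(y,\mu|_G)\ge\frac1{2\tau}\tag{4}$$

*with probability at least $1/2$.*

**Proof of Lemma 2.** Take any distribution on the admissible sets $G$, and let $\beta(y)$ be the probability that (4) holds for $y$. Draw $G_1,\dots,G_q$ independently. Their intersection has mass at least $1/2$, so some point of $X$ has $r$-depth at least $1/(2\tau)$ in the restriction of $\mu$ to that intersection. A point of $X_0$ within $\rho/2$ of it satisfies (4) for all $q$ sets.

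The union bound gives $\sum_{y\in X_0}\beta(y)^q\ge1$. Thus some $y$ has $\beta(y)\ge|X_0|^{-1/q}\ge1/2$. The minimax theorem for finite games yields $\pi$. □

We now define the function that selects the stability measure. For $\rho>0$, $M=\kappa(X,r)<\infty$ and $s=0,1,2,\dots$, set

$$u_s:=2^s\frac\rho4,\qquad\Lambda_s:=\ln(64\cdot4^sM),\qquad\sigma_s^2:=\frac{u_s^2}{2\Lambda_s}.$$

For a probability measure $\mu$ on $X_0$, let $\mu^s$ be the law of $x+\sigma_sZ$, where $x\sim\mu$ and $Z$ is an independent standard Gaussian vector. Write $\delta_x$ for the point mass at $x$ and $\mathrm{KL}$ for the Kullback–Leibler divergence. Define

$$I_s(\mu):=\sum_x\mu(x)\,\mathrm{KL}(\delta_x^s\,\|\,\mu^s),\qquad\Phi(\mu):=\sum_{s\ge0}u_sI_s(\mu),$$

$$\mathcal D(\mu'\,\|\,\mu):=\sum_{s\ge0}u_s\,\mathrm{KL}((\mu')^s\,\|\,\mu^s).$$

Given the level set $S_k\subset X_0$, the master chooses points by one of three rules. Each rule has a *quorum*, which is the number of points that must be complete before the next iteration. We assume that the index used by the rule is finite.

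- **Rule A (dimension-free).** Let $\rho>0$ and $M=\kappa(X,r)$. Let $\mu_k$ maximize $\Phi$ among probability measures on $S_k$, and apply Lemma 1(b). The quorum is $\lceil M/2\rceil$.
- **Rule B (high accuracy).** Let $M=\tau(X,r)$. Let $\mu_k$ be uniform on $S_k$, and apply Lemma 1(c). The quorum is $\lceil M/2\rceil$.
- **Rule C (randomized).** Let $M=2\lceil\tau(X,r)/q\rceil$. Let $\mu_k$ be uniform on $S_k$, and draw $M$ independent points from the distribution of Lemma 2. The quorum is $M$.

**Algorithm 1: Level Decomposition with a Stability Measure.**

Set $S_1=X_0$, $f^{\rm up}=+\infty$ and $\check f\equiv-\infty$. For $k=1,2,\dots$, do the following.

1. Choose $y_1,\dots,y_M$ by the selected rule and post the $wM$ tasks $(j,y_i)$.
2. Until the quorum is reached, give each free worker an unanswered task of this iteration that has the fewest running copies. Ignore replies to earlier iterations and repeated replies.
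3. For each complete $y_i$, with aggregated subgradient $g_i$, replace $\check f$ by $\max\{\check f,\ f(y_i)+\langle g_i,\cdot-y_i\rangle\}$. If $f(y_i)<f^{\rm up}$, set $f^{\rm up}=f(y_i)$ and $x_{\rm best}=y_i$.
4. Set $f^{\rm lev}=f^{\rm up}-L(r+\rho/2)$ and $S_{k+1}=\{x\in X_0:\check f(x)<f^{\rm lev}\}$.
5. If $S_{k+1}=\emptyset$, stop and return $x_{\rm best}$ and $f^{\rm low}=f^{\rm up}-L(r+\rho)$.

We call one iteration a *round*. Every evaluated point is feasible, and the master never depends on a particular worker.

### 2.2. Convergence Analysis

The upper bounds use two hypotheses.

**Hypothesis 1 (H1).** *Every component is finite and subdifferentiable on $X$, and every aggregated subgradient returned at a point of $X$ has norm at most $L$.*

**Hypothesis 2 (H2).** *At least one worker answers each of its calls in finite time.*

By H2 and Step 2, every round ends. Under Rules A and B, the delays and the choice of subgradients may be adversarial.

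**Lemma 3.** *The sets $S_k$ are nested. If $y_i$ is completed in round $k$, then*

$$\ell_i(x):=\frac{\langle g_i,x-y_i\rangle}L+r+\frac\rho2<0\qquad\text{for all }x\in S_{k+1}.\tag{5}$$

*On termination, $f^{\rm low}\le f_*\le f(x_{\rm best})=f^{\rm low}+L(r+\rho)$.*

**Proof of Lemma 3.** The model increases and the level decreases, so the sets are nested. For $x\in S_{k+1}$,

$$f(y_i)+\langle g_i,x-y_i\rangle\le\check f(x)<f^{\rm lev}\le f(y_i)-L(r+\rho/2),$$

which is (5). On termination, $\check f\ge f^{\rm lev}$ on $X_0$. The model is $L$-Lipschitz and lies below $f$, so $f\ge f^{\rm lev}-L\rho/2=f^{\rm low}$ on $X$. □

The following inequality takes the place of the projection inequality that Reference [1] shows to be unavailable.

**Lemma 4.** *For every probability measure $\mu$ on $X_0$,*

$$0\le\Phi(\mu)\le\frac{4D^2\ln(256M)}\rho.$$

*For each nonempty $S\subset X_0$, the function $\Phi$ has a maximizer $\mu$ among probability measures on $S$. Every probability measure $\mu'$ on $S$ then satisfies*

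$$\Phi(\mu)\ge\Phi(\mu')+\mathcal D(\mu'\,\|\,\mu).\tag{6}$$

**Proof of Lemma 4.** For any finite Gaussian mixture $\gamma$, expanding the logarithms gives

$$\sum_x\mu(x)\,\mathrm{KL}(\delta_x^s\,\|\,\gamma)=I_s(\mu)+\mathrm{KL}(\mu^s\,\|\,\gamma).\tag{7}$$

Take $\gamma=\delta_b^s$ with $b=\operatorname{bar}\mu$. We have $\mathrm{KL}(\delta_x^s\|\delta_b^s)=\|x-b\|^2/(2\sigma_s^2)$ and $\int\|x-b\|^2d\mu\le D^2/2$. Therefore

$$0\le u_sI_s(\mu)\le\frac{u_sD^2}{4\sigma_s^2}=\frac{2D^2}\rho\,2^{-s}\Lambda_s.$$

Since $\sum_s2^{-s}\Lambda_s=2\ln(256M)$, the bound on $\Phi$ follows. Each $I_s$ is the mutual information of a channel with finite input alphabet and is thus continuous in $\mu$. The series converges uniformly, so $\Phi$ is continuous and a maximizer exists.

Let $\mu_t=(1-t)\mu+t\mu'$ with $0<t<1$. Apply (7) to $\mu$ and to $\mu'$, with $\gamma=\mu_t^s$, and drop one nonnegative term:

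$$I_s(\mu_t)\ge(1-t)I_s(\mu)+t\big[I_s(\mu')+\mathrm{KL}((\mu')^s\,\|\,\mu_t^s)\big].$$

Multiply by $u_s$, sum over $s$, and use $\Phi(\mu)\ge\Phi(\mu_t)$. After division by $t$, we obtain $\Phi(\mu)\ge\Phi(\mu')+\mathcal D(\mu'\|\mu_t)$. As $t\downarrow0$, lower semicontinuity of $\mathrm{KL}$ and Fatou's lemma give (6). □

**Theorem 1.** *Let $X$ be compact, let H1–H2 hold, and let $\rho>0$ and $\kappa=\kappa(X,r)<\infty$. With Rule A, Algorithm 1 posts $\kappa$ points per round and certifies the gap $L(r+\rho)$ after at most*

$$1+512\,(D/\rho)^2\ln(256\kappa)$$

*rounds.*

**Proof of Theorem 1.** Suppose that $S_{k+1}\ne\emptyset$. Let $C$ index the points completed in round $k$, and let $\ell=\max_{i\in C}\ell_i$. The proof has two steps: (i) $\ell$ has a substantial positive part under $\mu_k$, and (ii) this separates $\mu_{k+1}$ from $\mu_k$ in the divergence $\mathcal D$.

(i) Each $\ell_i$ is affine with slope of norm at most $1$, and $\ell_i(y_i)=r+\rho/2$. Hence $\ell_i(\operatorname{bar}\nu_i)\ge\rho/2$. By (2) and $|C|\ge M/2$,

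$$\int(\ell-\rho/4)_+\,d\mu_k\ge\sum_{i\in C}\int(\ell_i-\rho/4)\,d\nu_i\ge\frac M2\cdot\frac1{2M}\cdot\frac\rho4=\frac\rho{16}.$$

If $u_m<v\le u_{m+1}$, then $\sum_{s\le m}u_s=u_{m+1}-u_0\ge v-\rho/4$. Thus $\sum_su_s\mathbf 1\{v>u_s\}\ge(v-\rho/4)_+$ for every real $v$, and

$$\sum_su_s\,\mu_k\{\ell>u_s\}\ge\frac\rho{16}.\tag{8}$$

(ii) Let $E_s=\{z\in\mathbb R^n:\ell(z)>u_s\}$. If $\ell_i(x)>u_s$, then $\ell_i(x+\sigma_sZ)>u_s$ with probability at least $1/2$, by symmetry. Therefore

$$\mu_k^s(E_s)\ge\tfrac12\,\mu_k\{\ell>u_s\}.$$

By (5), every $\ell_i$ with $i\in C$ is negative on the support of $\mu_{k+1}$. The Gaussian tail bound and the union bound give

$$\mu_{k+1}^s(E_s)\le Me^{-u_s^2/(2\sigma_s^2)}=\frac{4^{-s}}{64}.$$

For probability laws $P',P$ and any event $E$, the Hellinger bound on $\mathrm{KL}$ yields

$$\mathrm{KL}(P'\|P)\ge\Big(\sqrt{P(E)}-\sqrt{P'(E)}\Big)^2\ge\tfrac12P(E)-P'(E).$$

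Combining these estimates with (8),

$$\mathcal D(\mu_{k+1}\|\mu_k)\ge\frac14\cdot\frac\rho{16}-\sum_s\frac{u_s4^{-s}}{64}=\frac\rho{64}-\frac\rho{128}=\frac\rho{128}.$$

Since $S_{k+1}\subset S_k$, inequality (6) gives $\Phi(\mu_{k+1})\le\Phi(\mu_k)-\rho/128$. By Lemma 4, this can happen at most $512(D/\rho)^2\ln(256M)$ times. Lemma 3 completes the proof. □

For convex $X$, we have $\kappa(X,0)=1$, and Theorem 1 recovers the order of the classical level bound. The next two results depend only logarithmically on $1/\rho$, through (3).

**Theorem 2.** *Let $X$ be compact, let H1–H2 hold, and let $\tau=\tau(X,r)<\infty$. With Rule B, Algorithm 1 posts $\tau$ points per round and certifies the gap $L(r+\rho)$ after at most $1+4(n+1)\ln|X_0|$ rounds.*

**Proof of Theorem 2.** By (5), each complete point $y_i$ excludes from $S_{k+1}$ the halfspace $\{\langle g_i/L,x-y_i\rangle\ge-r\}$. By Lemma 1(c), this halfspace has $\nu_i$-mass at least $1/(2M(n+1))$. At least $M/2$ points are complete, so (2) gives

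$$\mu_k(S_k\setminus S_{k+1})\ge\frac1{4(n+1)}.$$

As $\mu_k$ is uniform, $|S_k|\le|X_0|\exp(-(k-1)/(4(n+1)))$. Round $k$ takes place only if $|S_k|\ge1$. □

Evaluating one deepest point at a time, as in Reference [5], takes $O(\tau q)$ evaluations. Rule B may use a factor $O(n)$ more. Rule C removes this factor when the replies are *reproducible*, meaning that the reply to a call is a fixed function of $(j,y)$.

**Theorem 3.** *Under the assumptions of Theorem 2, suppose that the replies are reproducible. With Rule C, Algorithm 1 certifies the gap $L(r+\rho)$. In expectation, it uses at most $6q^2$ rounds and at most $12(\tau q+q^2)$ points.*

**Proof of Theorem 3.** Fix a round and consider its points in the order in which they were drawn. Let

$$G_i=\{x\in S_k:\ell_{i'}(x)<0\text{ for all }i'<i\}.$$

By reproducibility, $G_i$ is determined by $y_1,\dots,y_{i-1}$. Call draw $i$ successful if $\mu_k(G_i)<1-1/(2q)$, or if $y_i$ satisfies (4) for $G_i$. By Lemma 2, each draw is successful with conditional probability at least $1/2$. The number of successes therefore dominates a binomial variable with parameters $M$ and $1/2$. It is at least $M/2\ge\tau/q$ with probability at least $1/2$.

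In that event, the round removes mass at least $1/(2q)$. Indeed, either some $G_i$ has already lost that much, or each successful draw removes new mass at least $1/(2\tau)$. All points are completed, so (5) applies to all of them.

At most $1+2q\ln|X_0|\le3q^2$ such rounds empty the level set. The expected number of rounds is thus at most $6q^2$. Each has $M\le2(\tau/q+1)$ points. □

### 2.3. Dynamic Task Allocation

We now convert rounds into elapsed time. Suppose that worker $i$ needs at most $t_i\in(0,\infty]$ time units per call, and let $V=\sum_i1/t_i$ be the total throughput. The algorithm does not know these numbers.

**Theorem 4.** *Consider a run of Algorithm 1 with $T$ rounds of $M$ points.*

*(a) Under arbitrary delays, it starts at most $T\,[wM+p(1+\ln p)]$ calls. If $V>0$, its elapsed time is at most this number divided by $V$.*

*(b) If every $t_i\le1$, its elapsed time is at most $T(\lceil wM/p\rceil+1)$.*

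**Proof of Theorem 4.** (a) Order the tasks of a round by the arrival of their first reply, placing last those still unanswered when the round ends. Consider the $u$-th task from the end. Whenever it is assigned, at least $u$ tasks are unanswered and at most $p-1$ calls are running. By Step 2, it then has at most $\lfloor(p-1)/u\rfloor$ running copies. All its earlier copies are still running, so it is started at most $1+\lfloor(p-1)/u\rfloor$ times.

Summing over $u$ gives at most $wM+p(1+\ln p)$ calls per round. No worker is idle before termination, so a run of length $t$ starts at least $Vt$ calls.

(b) Each worker becomes free at least $\lceil wM/p\rceil$ times within $\lceil wM/p\rceil$ time units of the start of a round. Tasks not yet started have priority, so all have been started by then, unless the round has ended. They are answered within one more unit. □

## 3. Modeling Details and Case Studies

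Our main case is the mixed-integer set

$$X=P\cap(\mathbb Z^{n_1}\times\mathbb R^{n_2}),\qquad n=n_1+n_2,\tag{9}$$

where $P$ is compact and convex. Put $h=2^{n_1}(n_2+1)$, the Helly number of $\mathbb Z^{n_1}\times\mathbb R^{n_2}$ [18]. We use the following case of the centerpoint theorem of Reference [5] (Theorem 15 in the arXiv version):

*For every finitely supported probability measure $\mu$ on $\mathbb Z^{n_1}\times\mathbb R^{n_2}$, there is $y\in\mathbb Z^{n_1}\times\mathbb R^{n_2}$ such that every closed halfspace containing $y$ has mass at least $1/h$.*

**Proposition 1.** *(a) If $X$ is a union of $K$ compact convex sets, then $\kappa(X,0)\le K$.*

*(b) For the set (9), $\kappa(X,0)\le2^{n_1}$ and $\tau(X,0)\le h$.*

*(c) If $n_1\ge1$ and the set (9) contains $\{0,1\}^{n_1}\times\{v\}$ for some $v$, then $\kappa(X,r)\ge2^{n_1-1}$ for $r\le1/(2\sqrt{n_1})$.*

**Proof of Proposition 1.** (a) One of the sets has mass at least $1/K$, and it contains the barycenter of every measure supported in it.

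(b) A point of positive depth lies in the convex hull of the support of $\mu$, hence in $P$. The centerpoint therefore belongs to $X$, and $\tau(X,0)\le h$.

Next, project $\mu$ onto the integer coordinates. The projection has a centerpoint $z\in\mathbb Z^{n_1}$ of depth at least $2^{-n_1}$. By Lemma 1(a), $z$ is the barycenter of a submeasure of the projection with mass $2^{-n_1}$. Lift it to $\nu\le\mu$ by scaling $\mu$ on each fiber. Then $\operatorname{bar}\nu$ lies in $P$ and has integer part $z$.

(c) Let $\mu$ be uniform on the given $2^{n_1}$ points. Suppose that $\nu\le\mu$ has its barycenter within $r$ of a point of $X$ with integer part $z$. The first $n_1$ coordinates $b$ of the barycenter satisfy $\|b-z\|_1\le1/2$. Thus $z\in\{0,1\}^{n_1}$, and $\|b-z\|_1$ is the mean Hamming distance from $z$ under $\nu/|\nu|$. At least half of $\nu$ is therefore concentrated at $(z,v)$, which gives $|\nu|\le2^{1-n_1}$. □

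Theorems 1–3, inequality (3) and Proposition 1 give the following bounds.

**Corollary 1.** *Let $X$ be given by (9), let H1–H2 hold, and let $\eta=\varepsilon/(LD)\in(0,1]$. With $r=0$, $\rho=\varepsilon/L$ and $X_0$ as in (3), Algorithm 1 certifies the gap $\varepsilon$ within the bounds of Table 1.*

*If $X=\{0,\dots,R-1\}^n$ with $R\ge2$, the choice $r=\rho=0$ gives an exact minimizer. Rule B then uses $O(n^2\log R)$ rounds of at most $2^n$ points. With reproducible replies, Rule C uses $O(n^2\log^2R)$ rounds and $O(2^nn\log R+n^2\log^2R)$ points in expectation.*

**Table 1.** Bounds for the set (9), with $\lambda=\log(2/\eta)$. The bounds for Rule C are expectations and require reproducible replies.

| Rule | Rounds | Points posted in total |
|---|---|---|
| A | $O((n_1+1)\eta^{-2})$ | $O(2^{n_1}(n_1+1)\eta^{-2})$ |
| B | $O(n^2\lambda)$ | $O(hn^2\lambda)$ |
| C | $O(n^2\lambda^2)$ | $O(hn\lambda+n^2\lambda^2)$ |

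The terms $hn\lambda$ and $2^nn\log R$ have the order of the centerpoint bounds [5,6], in which every evaluation is a separate round.

## 4. Results

We now compare Algorithm 1 with all methods that return valid bounds. Let $\mathcal F$ be the class of instances of (1) with $c=0$ in which each $f^j:\mathbb R^n\to\mathbb R$ is convex, polyhedral and $(L/w)$-Lipschitz. These instances satisfy H1, and each component is the value function of a linear second-stage problem with complete recourse.

A method is *$\varepsilon$-certifying on $X$* if, on every instance in $\mathcal F$ and for all valid replies, it stops only with a point $x_{\rm best}\in X$ and a number $f^{\rm low}$ such that

$$f^{\rm low}\le f_*\qquad\text{and}\qquad f(x_{\rm best})-f^{\rm low}\le\varepsilon.$$

It may evaluate any component at any point of $\mathbb R^n$. It may be randomized, provided that the guarantee holds for all its random choices.

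**Lemma 5.** *Suppose that an $\varepsilon$-certifying method stops on an instance in $\mathcal F$ with $f^j\ge\beta_j$ for constants $\beta_j$. Let $m^j$ be the maximum of $\beta_j$ and the cuts returned for component $j$. Then $\min_X\sum_jm^j\ge f_*-\varepsilon$.*

**Proof of Lemma 5.** The instance $(m^1,\dots,m^w)$ belongs to $\mathcal F$, and every reply received is valid for it. The same run is therefore possible on that instance. Hence $\min_X\sum_jm^j\ge f^{\rm low}\ge f_*-\varepsilon$. □

**Theorem 5.** *Let $X$ be any compact set, let $r>0$, and let $0\le\varepsilon<Lr$.*

*(a) There is an instance in $\mathcal F$, with reproducible replies, on which no $\varepsilon$-certifying method stops before receiving*

$$\Big(1-\frac\varepsilon{Lr}\Big)\frac{w\,\kappa(X,r)}2$$

*replies.*

*(b) There is an instance in $\mathcal F$, with reproducible replies, on which no $\varepsilon$-certifying method stops before receiving replies at $\tau(X,r)$ distinct points.*

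**Proof of Theorem 5.** In both parts, we take

$$f^j=\frac Lw\max\{0,\psi_1,\dots,\psi_N\}\qquad(j=1,\dots,w),\tag{10}$$

where the $\psi_i$ are affine with slopes of norm at most $1$. The oracle returns the first active piece. We apply Lemma 5 with $\beta_j=0$.

(a) Let $K=\max\{1,\kappa-1\}\ge\kappa/2$. We construct pieces such that

$$\max_i\psi_i\ge r\ \text{ on }X,\qquad\int(\psi_i)_+\,d\mu\le\frac rK\ \text{ for all }i,\tag{11}$$

for some probability measure $\mu$ on $X$. If $\kappa=1$, the constant $\psi_1=r$ suffices.

Otherwise, let $\alpha=1/K$. By the minimality of $\kappa$, there is $\mu$ such that every $y\in X$ is at distance greater than $r$ from $Z_\alpha(\mu)$. Fix $y\in X$ and choose a unit vector $a$ with $\langle a,y\rangle>r+\langle a,z\rangle$ for all $z\in Z_\alpha(\mu)$. Choose $t$ with

$$\mu\{\langle a,x\rangle>t\}\le\alpha\le\mu\{\langle a,x\rangle\ge t\},$$

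and put $J=\int(\langle a,x\rangle-t)_+\,d\mu$. Take all the mass above $t$ and enough of the mass at $t$ to reach $\alpha$. The barycenter $z\in Z_\alpha(\mu)$ of this measure satisfies $\langle a,z\rangle=t+J/\alpha$. Hence

$$d:=\langle a,y\rangle-t>r+J/\alpha.$$

Define

$$\psi_y(x):=\frac{r\,(\langle a,x\rangle-t)}{\max\{r,d-r\}}.$$

Its slope has norm at most $1$. Moreover, $\psi_y(y)>r$ because $\max\{r,d-r\}<d$, and $\int(\psi_y)_+d\mu\le\alpha r$ because $J<\alpha(d-r)$. The open sets $\{\psi_y>r\}$ cover $X$, and a finite subcover gives (11).

For the resulting instance, $f_*\ge Lr$. After $Q$ replies, $\sum_jm^j$ is at most $L/w$ times the sum of the positive parts of the $Q$ returned pieces. Lemma 5 and (11) give

$$Lr-\varepsilon\le\int\sum_jm^j\,d\mu\le\frac{QLr}{wK},$$

which proves (a).

(b) If $\tau=1$, take $\psi_1=r$. Lemma 5 then requires at least one reply.

Otherwise, there is a probability measure $\mu$ on $X$ such that each $y\in X$ has a function $\psi_y(x)=\langle a_y,x-y\rangle+r$ with $\|a_y\|\le1$ and $\mu\{\psi_y\ge0\}<1/(\tau-1)$. The open sets $\{L\psi_y>\varepsilon\}$ cover $X$. Using a finite subcover in (10), we obtain $f_*>\varepsilon$.

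By Lemma 5, every point of $X$ makes some returned piece positive. Each piece is positive on mass less than $1/(\tau-1)$, so at least $\tau$ different pieces were returned. All components return the same piece at a given point, which proves (b). □

By part (b), a method that keeps all its workers on one iterate needs at least $\tau\ge\kappa$ successive evaluations, however many workers it has. Algorithm 1 avoids this restriction at the following cost.

**Corollary 2.** *Let $X$ be compact, let $\eta=\varepsilon/(LD)\in(0,1]$, and let H1–H2 hold for the instance given to Algorithm 1.*

*(a) Suppose that, for $w=1$, some $\varepsilon$-certifying method on $X$ always stops within $N$ calls. For every $\theta\in(0,1]$ and every $w$, Algorithm 1 with Rule A or B certifies the gap $(1+\theta)\varepsilon$ in*

$$O\Big(\min\Big\{\frac{\log2N}{\theta^2\eta^2},\ n^2\log\frac2{\theta\eta}\Big\}\Big)$$

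*rounds of at most $N$ points.*

*(b) Let $\theta\in(0,1)$ and $\kappa=\kappa(X,(1-\theta)\varepsilon/L)$. Suppose that $p(1+\ln p)\le w\kappa$ and that each call takes exactly $t_i$ on worker $i$. Then Rule A certifies the gap $\varepsilon$ in time*

$$O\Big(\frac{\log2\kappa}{\theta^2\eta^2}\Big)\cdot\frac{w\kappa}V.$$

*On the same workers, every $(1-\theta)^2\varepsilon$-certifying method needs time at least $\frac\theta2\cdot\frac{w\kappa}V$ on some instance in $\mathcal F$.*

**Proof of Corollary 2.** (a) Take $r=(1+\theta/2)\varepsilon/L$ and $\rho=\theta\varepsilon/(2L)$. Lemma 1(a) and Theorem 5(b) give $\kappa(X,r)\le\tau(X,r)\le N$. Apply Theorems 1 and 2, together with (3).

(b) Take $r=(1-\theta)\varepsilon/L$ and $\rho=\theta\varepsilon/L$. Theorems 1 and 4(a) give the upper bound. At most $Vt$ replies arrive by time $t$, so Theorem 5(a) gives the lower bound. □

The factor $\eta^{-2}$ between these two bounds cannot be removed from the upper bound. The second half of the next proof is the classical resisting-oracle argument for parallel methods [10].

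**Proposition 2.** *Let $K,p\ge1$ and $m\ge4$ be integers. Let $X=\{e_1,\dots,e_K\}\times B$, where the $e_i$ are the coordinate vectors of $\mathbb R^K$ and $B$ is the unit ball of dimension $m(p+1)+1$. Take $w=1$, $L=\sqrt5$ and $\varepsilon=1/(2\sqrt m)$, so that $\kappa(X,0)\le K$ and $\eta^{-2}\le120m$.*

*On $p$ workers with unit-time calls, every deterministic $\varepsilon$-certifying method needs time at least $\max\{Km/(4p),\,m\}$ in the worst case. Rule A needs time $O((K/p+1)\,m\log2K)$.*

**Proof of Proposition 2.** We have $D^2\le6$. The upper bound follows from Proposition 1(a) and Theorems 1 and 4(b), with $r=0$ and $\rho=\varepsilon/L$.

For the first lower bound, let the oracle return an active piece of

$$f(z,y)=\max\Big\{-1,\ \max_{i\le K,\ t\le m}\big[y_t+2(z_i-1)\big]\Big\}.$$

On $\{e_i\}\times B$, the pieces belonging to other indices $i'$ are at most $-1$. Thus $f_*=-1/\sqrt m$.

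Suppose that only $k<m/4$ different pieces with index $i$ have been returned. On that fiber, the model of Lemma 5, with $\beta_1=-1$, has minimum $-1/\sqrt k$ if $k\ge1$ and $-1$ if $k=0$. Both values are at most $-2/\sqrt m<f_*-\varepsilon$. Hence at least $Km/4$ replies are needed.

For the second lower bound, use $f(z,y)=\max_{t\le m}\langle v_t,y\rangle$, with orthonormal vectors chosen during the run. At time $t$, choose $v_t$ orthogonal to the earlier vectors and to the $y$-parts of all calls started before time $t$. A call started in $[t-1,t)$ is then orthogonal to $v_t,\dots,v_m$. It can be answered correctly using only $v_1,\dots,v_t$, which are fixed by the time its reply is due.

If the method stops before time $m$, choose the remaining vectors orthogonal also to the $y$-part of its output. The dimension of $B$ permits all these choices. Then $f(x_{\rm best})\ge0$, while $f_*=-1/\sqrt m<-\varepsilon$, a contradiction. □

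## 5. Conclusions

For convex objectives with bounded subgradients, the oracle work caused by a nonconvex feasible set can be distributed among asynchronous workers on every compact set. The barycenter index bounds from below the work of every certifying method. The same index is the number of points that Rule A evaluates at once, and it enters the number of rounds only through its logarithm. For general integer variables and reproducible replies, the evaluation bound of the sequential centerpoint method is attained in expectation, up to a constant factor and an additive polynomial term, in polynomially many rounds.

These are oracle-complexity results. Computing the stability measure and its pieces may take exponential time, and we make no claim about practical performance on unit-commitment instances. Infeasible second-stage problems are excluded by H1. For a particular set, the bounds in Corollary 2(b) differ by the stated factor and refer to slightly different tolerances. Whether the factor $\log2\kappa$ in Theorem 1 is necessary remains open.
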